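\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of PSPACE-Completeness for Deterministic Patrolling in Arbitrary Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A robot patrolling a graph prevents every intrusion if it always returns to each target within that target's penetration time. Basilico, Gatti, and Amigoni stated that deciding whether such a patrol exists, the DET-STRAT problem, is NP-complete. Ho and Ouaknine later showed that the problem is PSPACE-complete, so the original statement is false unless $\mathrm{NP}=\mathrm{PSPACE}$. In this paper we give a short, self-contained proof of the corrected theorem. Hardness holds for one robot on an undirected graph with unit edge lengths and penetration times written in unary. We take the textbook reduction from satisfiability to Hamiltonian cycle, subdivide the edges of its graph, and attach one long path. The patroller is then forced to follow a sequence of Hamiltonian cycles, and the edges it skips act as a memory. No gadget with individually tuned deadlines is needed.
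\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{S:introduction}

In adversarial patrolling, a \emph{patroller} moves on a graph to protect some of its vertices, the \emph{targets}, from an \emph{intruder} that needs a known number of turns to break into each of them. The best case for the patroller is that some fixed cyclic route comes back to every target in time. A rational intruder then stays out, and the route is a \emph{deterministic equilibrium strategy}. The framework of Basilico, Gatti, and Amigoni~\cite{BGA09,BGA12} begins by asking whether such a route exists, a problem they call DET-STRAT. This paper is about their theorem on its complexity. We first recall what has happened to that theorem, since this determines what can be proved.

\subsection{Complexity Results for Deterministic Patrolling}

Theorem~3.2 of~\cite{BGA09} states that DET-STRAT is NP-complete. Hardness is correctly derived from the Hamiltonian circuit problem. For membership in NP, the route itself is taken as a certificate, which requires a route of polynomial length to exist.

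Ho and Ouaknine~\cite{HO15} (see also the journal version~\cite{DHOPS19}) showed that short routes need not exist. They proved that the problem, formulated with metric travel times between targets, is PSPACE-complete, with numbers in unary or in binary. Their reduction starts from Orlin's periodic satisfiability problem~\cite{Orlin81}. It links variable gadgets through consistency gadgets whose deadlines are tuned one by one, and its soundness is established through eleven propositions on the order and timing of the visits.

A second proof follows from the recent theorem of Fotakis \emph{et al.}~\cite{FKMPPPT26} that pinwheel scheduling is PSPACE-complete. Pinwheel scheduling is DET-STRAT on a complete graph with self-loops, a special case that we do not address. That proof is a chain of three reductions, involving job calendars, prime periods, and an averaging argument, and it needs exponentially large deadlines written in binary.

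\subsection{Main Original Contributions}

The NP-completeness statement cannot be proved as written without proving $\mathrm{NP}=\mathrm{PSPACE}$. We therefore prove its corrected form, PSPACE-completeness, which includes the original NP-hardness. The result is due to Ho and Ouaknine, and our contribution is a simpler proof. It rests on two observations.
\begin{itemize}
\item Information can be passed from one patrol round to the next through \emph{which} targets are skipped, instead of \emph{when} targets are visited. It is enough to ask that some targets be visited once every two rounds and three others once every three rounds.
\item The order and timing of the visits inside a round are then irrelevant. A round can be any Hamiltonian cycle of the textbook NP-hardness construction, and the timing analysis reduces to one inequality.
\end{itemize}

\subsection{Structure of the Paper}

Section~\ref{S:formulation} defines the problem and states the theorem. Section~\ref{S:proof} contains the whole proof. Section~\ref{S:extensions} derives consequences for metric settings and for the length of solutions, and Section~\ref{S:conclusions} closes the paper.

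\section{Problem Formulation and Overview of the Main Results}
\label{S:formulation}

We fix the model (Section~\ref{S:setting}) and then state what we prove (Section~\ref{S:summary}).

\subsection{Patrolling Setting}
\label{S:setting}

A \emph{patrolling setting} $G=(V,A,T,d)$ consists of a directed graph $(V,A)$, a set of targets $T\subseteq V$, and a positive integer \emph{penetration time} $d(t)$ for each $t\in T$. Traversing an arc takes one turn. An undirected graph is the special case in which every arc comes with its reverse. The values that the players attach to the targets in~\cite{BGA09} play no role here.

A \emph{solution} is a closed walk of positive length that visits every target and such that, when it is repeated forever, consecutive visits to each target $t$ are at most $d(t)$ turns apart. We view a solution as a periodic walk indexed by $\mathbb{Z}$. DET-STRAT asks whether a given setting has a solution.

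\subsection{Summary of the Main Results}
\label{S:summary}

\begin{thm}\label{T:main}
DET-STRAT is PSPACE-complete, whether penetration times are written in unary or in binary. Hardness holds already for undirected graphs with at most four distinct penetration times, all of them $O(|V|)$.
\end{thm}

Since $\mathrm{NP}\subseteq\mathrm{PSPACE}$, this determines the status of the original statement.

\begin{cor}
In either encoding, DET-STRAT is NP-hard, and it is NP-complete if and only if $\mathrm{NP}=\mathrm{PSPACE}$.
\end{cor}

The proof uses one auxiliary notion. A \emph{mark system} $(M,k,\mathcal{F})$ consists of a finite set $M$ of \emph{marks}, a function $k:M\rightarrow\{2,3\}$, and a family $\mathcal{F}$ of subsets of $M$, given by a Boolean circuit that tests membership. A \emph{schedule} is a periodic sequence $(S_r)_{r\in\mathbb{Z}}$ of members of $\mathcal{F}$ in which each mark $e$ belongs to at least one of any $k(e)$ consecutive sets.

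We show that schedules can simulate computations, that the members of $\mathcal{F}$ can be represented by Hamiltonian cycles, and that a patroller can be made to follow one Hamiltonian cycle per round.

\section{Proving PSPACE-Completeness}
\label{S:proof}

After crediting the techniques we borrow (Section~\ref{S:related}), we carry out the three steps just listed (Sections~\ref{S:marks}--\ref{S:rounds}) and put them together (Section~\ref{S:together}).

\subsection{Related Works}
\label{S:related}

Two of the four propositions below are classical, and we prove them only to be self-contained. Proposition~\ref{P:cycle} is the circuit form of Orlin's theorem~\cite{Orlin81}, the starting point of both~\cite{HO15} and~\cite{FKMPPPT26}. Proposition~\ref{P:hamilton} is the textbook reduction from satisfiability to directed Hamiltonian cycle~\cite{KT06,Sipser13}, followed by the usual passage to undirected graphs~\cite{Karp72}. The membership argument is standard as well.

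From Ho and Ouaknine~\cite{HO15} we take the idea of dividing the patrol into rounds by a long trip to a vertex with a tight deadline, with looser deadlines forcing other vertices to be visited in every round. Keeping successive assignments in separate banks is a familiar device, which also appears, with a different storage mechanism, in~\cite{FKMPPPT26}. What we add is the encoding of Proposition~\ref{P:marks} and its realization in Proposition~\ref{P:rounds}.

\subsection{From Computations to Schedules}
\label{S:marks}

A Boolean circuit $\varphi(x,y)$ with $2q$ inputs defines a directed graph $\Gamma$ on $\{0,1\}^q$, with an arc from $x$ to $y$ when $\varphi(x,y)=1$. A self-loop counts as a cycle.

\begin{prop}\label{P:cycle}
Given $\varphi$, it is PSPACE-hard to decide whether $\Gamma$ has a cycle.
\end{prop}
\emph{Proof.} Fix a deterministic polynomial-space machine. On a given input, encode its configurations by strings of polynomial length $\ell$, and let $\gamma_0$ be the initial one. The vertices of $\Gamma$ are the pairs $(\gamma,\tau)$ with $\gamma\in\{0,1\}^\ell$ and $0\leq\tau<2^\ell$. If $\gamma$ is accepting, there is an arc from $(\gamma,\tau)$ to $(\gamma_0,0)$. Otherwise, if $\gamma$ has a successor $\gamma'$ and $\tau+1<2^\ell$, there is an arc to $(\gamma',\tau+1)$. A circuit for these arcs can be built in polynomial time.

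The counter $\tau$ cannot increase all around a cycle, so every cycle contains $(\gamma_0,0)$. The only walk from this vertex follows the computation. An accepting computation repeats no configuration and so takes fewer than $2^\ell$ steps. Hence the walk returns to $(\gamma_0,0)$ exactly when the machine accepts.\hfill$\Box$

\begin{prop}\label{P:marks}
From $\varphi$ one can build in polynomial time a mark system that has a schedule if and only if $\Gamma$ has a cycle.
\end{prop}
\emph{Proof.} We use three \emph{phase marks} $a_i$, $i\in\mathbb{Z}_3$, with $k=3$, and a set $B=\mathbb{Z}_3\times\{1,\ldots,q\}\times\{0,1\}$ of \emph{memory marks} with $k=2$. The first coordinate of a memory mark is its \emph{bank}. For $x\in\{0,1\}^q$, let $B_i(x)=\{(i,j,x_j):1\leq j\leq q\}$, and let $\bar{x}$ be the bitwise complement of $x$. The family $\mathcal{F}$ consists of the sets
\[
S(i,x,y)=\{a_i\}\cup\Big(B\setminus\big(B_i(x)\cup B_{i+1}(\bar{y})\big)\Big),
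\qquad i\in\mathbb{Z}_3,\quad \varphi(x,y)=1 .
\]
Since $i$, $x$, and $y$ can be read off $S(i,x,y)$, a membership circuit can be built in polynomial time. The key property is that
\begin{equation}\label{E:key}
B\subseteq S(i,x,y)\cup S(i+1,x',y')\quad\Longleftrightarrow\quad x'=y .
\end{equation}
Indeed, the first set omits memory marks only in banks $i$ and $i+1$, and the second only in banks $i+1$ and $i+2$. So the memory marks omitted by both form the set $B_{i+1}(\bar{y})\cap B_{i+1}(x')$, which is empty exactly when $x'=y$.

If $\Gamma$ has a cycle, let $(x^r)_{r\in\mathbb{Z}}$ run around it. By~(\ref{E:key}), the sets $S(r\bmod 3,x^r,x^{r+1})$ form a schedule (see Table~\ref{Tab:banks}).

Conversely, let $S_r=S(i_r,x^r,y^r)$ be a schedule. Each set contains one phase mark, so any three consecutive phases are distinct. Thus the phases run through $0,1,2$ cyclically, in one direction or the other. The reverse of a schedule is a schedule, so we may assume that $i_{r+1}=i_r+1$ for all $r$. Now~(\ref{E:key}) gives $x^{r+1}=y^r$. Hence $(x^r)$ is a periodic walk in $\Gamma$, and $\Gamma$ has a cycle.\hfill$\Box$

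\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
$r$ & phase & bank $0$ & bank $1$ & bank $2$ \\ \hline\hline
$0$ & $0$ & $B_0(x^0)$ & $B_1(\bar{x}^1)$ & $\emptyset$ \\ \hline
$1$ & $1$ & $\emptyset$ & $B_1(x^1)$ & $B_2(\bar{x}^2)$ \\ \hline
$2$ & $2$ & $B_0(\bar{x}^3)$ & $\emptyset$ & $B_2(x^2)$ \\ \hline
$3$ & $0$ & $B_0(x^3)$ & $B_1(\bar{x}^4)$ & $\emptyset$ \\ \hline
\end{tabular}
\caption{Memory marks omitted by $S_r$. None is omitted twice in a row.}
\label{Tab:banks}
\end{table}

\subsection{From Sets of Marks to Hamiltonian Cycles}
\label{S:hamilton}

We identify a Hamiltonian cycle with its set of edges.

\begin{prop}\label{P:hamilton}
From a mark system one can build in polynomial time a connected undirected graph $H$ with at least three vertices, and identify the marks with distinct edges of $H$, so that
\[
\mathcal{F}=\{\,C\cap M : C \textnormal{ is a Hamiltonian cycle of } H\,\}.
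\]
\end{prop}
\emph{Proof.} Take one variable for each mark and one for each gate of the membership circuit, and write clauses saying that every gate is computed correctly and that the output is true~\cite{Tseitin68}. The members of $\mathcal{F}$ are exactly the sets of marks made true by satisfying assignments. Let there be $p$ variables and $m$ clauses. We may assume that $p\geq2$ and that no clause is empty or contains a variable with both signs.

We first build a directed graph $D$. Variable $i$ has a \emph{row} of vertices $(i,0),\ldots,(i,3m+2)$, with arcs in both directions between consecutive ones. Both ends of each row have arcs to both ends of the next row, cyclically. Clause $j\in\{1,\ldots,m\}$ has a vertex $c_j$. If it contains variable $i$ positively, we add the arcs $(i,3j-1)\rightarrow c_j\rightarrow(i,3j)$. If it contains it negatively, we add the reverses of these two arcs.

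A satisfying assignment gives a Hamiltonian cycle of $D$: traverse the rows in order, forward for true variables and backward for false ones, and insert each $c_j$ in the row of one of its true literals.

Conversely, a Hamiltonian cycle of $D$ joins every vertex to two distinct neighbors. Each vertex $(i,3j+1)$, $0\leq j\leq m$, has only two neighbors, so it is joined to both. For $1\leq j\leq m$, this leaves one more link at each of $(i,3j-1)$ and $(i,3j)$, so these vertices are either joined to each other or both joined to $c_j$. The cycle therefore traverses every row from end to end, with some clause vertices inserted. Call variable $i$ true if its row is traversed forward, that is, if the arc $e_i=((i,0),(i,1))$ is used. Each $c_j$ is inserted in some row, and the direction of its arcs makes the corresponding literal true. So the assignment is satisfying.

To obtain $H$, replace each vertex $v$ of $D$ by a path $v^-,v,v^+$ and each arc $(u,v)$ by the edge $u^+v^-$. This graph is connected. A Hamiltonian cycle of $H$ contains all these paths, since their middle vertices have degree two, and it links the $+$ end of each path to the $-$ end of another. Hence the Hamiltonian cycles of $H$ correspond, arc for edge, to those of $D$. We identify the mark whose variable is $i$ with the edge that replaces $e_i$.\hfill$\Box$

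\subsection{From Hamiltonian Cycles to Patrols}
\label{S:rounds}

Let $H$ be the graph of Proposition~\ref{P:hamilton}, and let $n$ be its number of vertices. We build an undirected setting $G$ in two steps.
\begin{enumerate}
\item Subdivide every edge of $H$ by a \emph{midpoint}.
\item Attach a path of length $5n$ to one vertex $s$ of $H$. Call its far end $b$.
\end{enumerate}
The targets are $b$, the vertices of $H$, and the midpoints of the marks. Put $k(t)=1$ if $t$ is a vertex of $H$ and $k(t)=k(e)$ if $t$ is the midpoint of a mark $e$. The penetration times are
\[
d(b)=12n,\qquad d(t)=\big(12\,k(t)+2\big)\,n\quad\textnormal{for } t\neq b .
\]

\begin{prop}\label{P:rounds}
The setting $G$ has a solution if and only if the mark system has a schedule.
\end{prop}
\emph{Proof.} Given a schedule $(S_r)$, choose a periodic sequence of Hamiltonian cycles $C_r$ with $C_r\cap M=S_r$. In round $r$ the patroller walks from $b$ to $s$, around the subdivided cycle $C_r$, and back to $b$. This takes $5n+2n+5n=d(b)$ turns. Every other target $t$ is visited in at least one of any $k(t)$ consecutive rounds, always between turns $5n$ and $7n$ of the round. Its consecutive visits are thus at most $12n\,k(t)+2n=d(t)$ turns apart.

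Conversely, cut a solution at its visits to $b$, and call a piece a \emph{round} if it reaches $s$. The other pieces contain no target but $b$. The rounds form a periodic sequence, and each lasts between $10n$ and $12n$ turns. A target $t\neq b$ is at distance at least $5n$ from $b$. If $k(t)$ consecutive rounds missed it, two consecutive visits to $t$ would be at least
\[
5n+10n\,k(t)+5n\;>\;\big(12\,k(t)+2\big)\,n\;=\;d(t)
\]
turns apart, where the inequality holds because $k(t)\leq3$. So $t$ is visited in at least one of any $k(t)$ consecutive rounds.

In particular, every round visits all $n$ vertices of $H$. It does so between its first and last visits to $s$, on a closed walk of length at most $12n-10n=2n$. Distinct vertices of $H$ are at distance at least two in $G$, and a walk of length two between them is a subdivided edge. The closed walk of round $r$ is therefore a subdivided Hamiltonian cycle $C_r$. The round visits the midpoint of a mark $e$ exactly when $e\in C_r$, so $(C_r\cap M)_{r\in\mathbb{Z}}$ is a schedule.\hfill$\Box$

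\subsection{PSPACE-Completeness}
\label{S:together}

\emph{Proof of Theorem~\ref{T:main}.} Propositions~\ref{P:cycle}--\ref{P:rounds} give hardness. The graph $G$ is undirected, and its penetration times are $12n$, $14n$, $26n$, and $38n$ with $n\leq|V|$, so they can be written in unary.

For membership, let a \emph{state} consist of the patroller's vertex and an \emph{age} in $\{0,\ldots,d(t)\}$ for each target $t$. A move along an arc adds one to every age, is allowed only if no age then exceeds its bound, and resets the age of the arrival vertex to zero if that vertex is a target. A solution gives a cycle of states, the ages being the times since the last visits. Conversely, along a cycle of states every age is reset, and always in time, so the cycle gives a solution. A state has polynomial size even when $d$ is in binary. We can guess a state and then guess moves until it recurs, storing only that state and the current one. Savitch's theorem, $\mathrm{NPSPACE}=\mathrm{PSPACE}$~\cite{Savitch70}, completes the proof.\hfill$\Box$

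\section{Extending the Result}
\label{S:extensions}

We now recover the metric formulation of~\cite{HO15} (Section~\ref{S:metric}) and return to the question of how long a solution must be (Section~\ref{S:length}).

\subsection{Waiting and Metric Travel Times}
\label{S:metric}

The proof of Proposition~\ref{P:rounds} is unchanged if the patroller may wait at vertices, since waiting shortens no distance.

In the single-vehicle problem of~\cite{HO15}, all vertices are targets and the travel times form an integer metric. To obtain such an instance, keep only the targets of $G$, with their shortest-path distances. A solution in $G$ yields a metric route by listing the targets it visits and merging consecutive repetitions. A metric route yields a walk in $G$ by following shortest paths. Neither operation increases the longest gap at any target, so the metric problem is PSPACE-hard in unary. The membership proof applies with ages increasing by the travel time. As there are finitely many states, it also shows that allowing non-periodic routes changes nothing. This gives the single-vehicle theorem of~\cite{HO15} in full.

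\subsection{Length of the Solutions}
\label{S:length}

The argument of~\cite{BGA09} does prove NP-completeness when the input includes a bound $L$, written in unary, on the length of the solution. The walk is then a polynomial certificate, and with $T=V$ and $d\equiv L=|V|$ the solutions are the Hamiltonian circuits. Such a bound cannot be imposed for free. This was first shown in~\cite[Proposition~16]{HO15}, with a proof credited to Bundala, and it also follows from our construction.

\begin{prop}\label{P:long}
For every $q\geq1$ there is a solvable setting, with size and penetration times polynomial in $q$, whose solutions all have length at least $2^q$.
\end{prop}
\emph{Proof.} Apply the reduction to the graph $\Gamma$ with arcs $x\rightarrow x+1 \pmod{2^q}$. The setting is solvable because $\Gamma$ is a cycle. By the proofs of Propositions~\ref{P:rounds} and~\ref{P:marks}, a solution with $P$ rounds gives a schedule of period $P$, and hence a closed walk of length $P$ in $\Gamma$. So $P\geq2^q$.\hfill$\Box$

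\medskip

In particular, Theorem~3.4 of~\cite{BGA09}, which bounds the length of a shortest solution by $\max_{t\in T}d(t)$, fails regardless of any complexity assumption.

\section{Conclusions}
\label{S:conclusions}

We have given a short proof that DET-STRAT is PSPACE-complete, which is the corrected form of the complexity theorem of~\cite{BGA09}. The link with Hamiltonian cycles observed there is enough for the stronger lower bound: one long path makes penetration times count rounds, and requirements spanning two or three rounds suffice to simulate a computation. The construction relies on the freedom to choose the graph. It says nothing about complete graphs, where PSPACE-hardness with unary deadlines is listed as open in~\cite{FKMPPPT26}.

\begin{thebibliography}{11}

\bibitem{BGA09}
N.~Basilico, N.~Gatti, F.~Amigoni, A formal framework for mobile robot patrolling in arbitrary environments with adversaries, arXiv:0912.3275, 2009.

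\bibitem{BGA12}
N.~Basilico, N.~Gatti, F.~Amigoni, Patrolling security games: Definition and algorithms for solving large instances with single patroller and single intruder, Artificial Intelligence 184--185 (2012) 78--123.

\bibitem{HO15}
H.-M.~Ho, J.~Ouaknine, The cyclic-routing UAV problem is PSPACE-complete, in: Proc.\ FoSSaCS, LNCS 9034, Springer, 2015, pp.~328--342. Numbering follows arXiv:1411.2874.

\bibitem{DHOPS19}
N.~Drucker, H.-M.~Ho, J.~Ouaknine, M.~Penn, O.~Strichman, Cyclic-routing of unmanned aerial vehicles, Journal of Computer and System Sciences 103 (2019) 18--45.

\bibitem{Orlin81}
J.~B.~Orlin, The complexity of dynamic languages and dynamic optimization problems, in: Proc.\ STOC, ACM, 1981, pp.~218--227.

\bibitem{FKMPPPT26}
D.~Fotakis, S.~Kanellopoulos, G.~Mitropoulos, A.~Pagourtzis, C.~Papadimitriou, C.~Pergaminelis, T.~Tolias, Pinwheel scheduling is PSPACE-complete, arXiv:2611.34869, 2026.

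\bibitem{KT06}
J.~Kleinberg, \'E.~Tardos, Algorithm Design, Addison-Wesley, 2006.

\bibitem{Sipser13}
M.~Sipser, Introduction to the Theory of Computation, 3rd ed., Cengage Learning, 2013.

\bibitem{Karp72}
R.~M.~Karp, Reducibility among combinatorial problems, in: Complexity of Computer Computations, Plenum Press, 1972, pp.~85--103.

\bibitem{Tseitin68}
G.~S.~Tseitin, On the complexity of derivation in propositional calculus, in: Studies in Constructive Mathematics and Mathematical Logic, Part~II, 1968.

\bibitem{Savitch70}
W.~J.~Savitch, Relationships between nondeterministic and deterministic tape complexities, Journal of Computer and System Sciences 4 (1970) 177--192.

\end{thebibliography}

\end{document}
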